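# Hierarchical Clustering That Is Both Locally and Globally Proportional

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering can be proportionally fair in two senses. It is in the local core if no majority of a cluster objects to how that cluster is split, and in the global core if no large coalition objects to one of its levels. Each notion can be met on its own, the second approximately. We ask whether one hierarchy can meet both, and determine the trade-off for the maximum loss. The exact local core can force every global approximation to fail, even if coalitions must exceed their proportional size by a factor linear in the number $n$ of agents. In contrast, for every $\varepsilon\in(0,1]$, some hierarchy is in both the local $(1+\varepsilon)$-core and the global $(O(1/\varepsilon),O(1/\varepsilon))$-core. The approximation factor $O(1/\varepsilon)$ is optimal. For factors $\alpha$ with $128\le\alpha\le 1/(10\varepsilon)$, the necessary and sufficient increase of the coalition size is $(\log\log n)^{\Theta(\frac1\varepsilon\log\frac1{\alpha\varepsilon})}$.

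## 1 Introduction

A hierarchical clustering is used in two ways. One can follow it from the root and read it as a series of decisions, each dividing a group in two. One can also cut it to obtain a partition into any desired number $k$ of clusters. Whoever builds the hierarchy often does not know which use it will be put to.

When the data points are agents, each use has its own fairness requirement. Proportional fairness (Chen et al., 2019; Caragiannis et al., 2024) asks of a partition of $n$ agents into $k$ clusters that no $n/k$ agents would all be better off in a cluster of their own. Anonymous (2027) recently carried this idea over to hierarchies. Their *local core* imposes it on every split, and their *global core* on every cut. For the maximum loss, they prove that the local core is never empty. They also prove that the global $(16,2)$-core is never empty, where the first parameter is the factor by which a coalition must improve and the second is the factor by which it must exceed $n/k$.

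These two results produce different hierarchies, and the same paper shows that neither notion implies the other. This leads to a question that, to our knowledge, has not been raised: *can a single hierarchy be proportional both locally and globally?*

**Our contributions.** Let $\delta^*(\varepsilon,\alpha,n)$ be the infimum of all $\delta\ge1$ such that every instance with at most $n$ agents has a hierarchical clustering in both the local $(1+\varepsilon)$-core and the global $(\alpha,\delta)$-core. We find three regimes.

**Theorem 1.** *Under the maximum loss, the following hold for $\alpha\ge1$ and $0<\varepsilon\le1$, with absolute hidden constants.*

1. *$\delta^*(0,\alpha,n)=\Theta(n)$.*
2. *If $\alpha\ge768/\varepsilon$, then $\delta^*(\varepsilon,\alpha,n)=O(1/\varepsilon)$ for all $n$.*
3. *If $\alpha\le1/(10\varepsilon)$, then $\delta^*(\varepsilon,\alpha,n)$ is unbounded in $n$. If also $\alpha\ge128$, then for all $n\ge n_0(\varepsilon,\alpha)$,*
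$$\delta^*(\varepsilon,\alpha,n)=(\log\log n)^{\Theta\left(\frac1\varepsilon\log\frac1{\alpha\varepsilon}\right)}.$$

Thus exact local fairness rules out global fairness, while any relaxation of it makes the two compatible. A guarantee independent of $n$ exists precisely when $\alpha$ is at least of order $1/\varepsilon$.

We begin with the lower bounds (Section 3). They use instances in which the local core dictates the splits, and these splits scatter groups of nearby agents. We then show that whenever a majority could block a split, some approximately stable split reduces the diameter for a quarter of the agents and keeps prescribed groups of very close agents together (Section 4). Finally, we combine such splits into a hierarchy with the algorithm CellSplit (Section 5). Our positive results concern existence, and we do not claim polynomial running time. Statements marked ★ are proved in the appendix.

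**Related work.** The closest work is that of Anonymous (2027), whose definitions we use. We also build on two of their techniques: rounding a fractional solution obtained from the theorem of Scarf (1967), and merging clusters at geometrically increasing scales. Cookson et al. (2026) apply Scarf's theorem to centroid clustering. We use it in the hypergraph form of Aharoni & Fleiner (2003).

For a single partition, Caragiannis et al. (2024) show that the 2-core is nonempty under the maximum loss, and Bredereck et al. (2025) show that the core can be empty for $k\ge3$. We borrow the use of a distant outlier from their examples. Under the average loss, even the $1.36$-core can be empty for $k=2$ (Caragiannis et al., 2024), so our upper bounds cannot extend to that loss for small $\varepsilon$. Cookson et al. (2025) ask a different compatibility question and prove that a single partition cannot always approximate both the centroid and the non-centroid core.

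Geometric scales are a standard tool for approximating an objective at all levels of a hierarchy (Dasgupta & Long, 2005; Lin et al., 2010). Arutyunova & Röglin (2022) determine the best such approximation for the radius and the diameter. These works place no stability condition on individual splits.

## 2 Model and Notation

An instance is a pseudometric space $(\mathcal N,d)$ with $n\ge2$ agents. The *loss* of an agent $x$ in a set $S\ni x$ is $\mathrm{loss}_x(S)=\max_{y\in S}d(x,y)$. The triangle inequality gives
$$\operatorname{diam}(S)/2\le \mathrm{loss}_x(S)\le\operatorname{diam}(S).\tag{1}$$
A *$k$-clustering* $\mathcal C$ is a partition into $k$ nonempty clusters, and $\mathrm{loss}_x(\mathcal C)$ is the loss of $x$ in its cluster. A coalition $S$ *$\alpha$-blocks* $\mathcal C$ if $\alpha\cdot\mathrm{loss}_x(S)<\mathrm{loss}_x(\mathcal C)$ for every $x\in S$.

We describe a *hierarchical clustering* by a tree and an order. The tree $\mathcal T$ has root $\mathcal N$, its leaves are the singletons, and each internal node is partitioned by its two children. The order lists the internal nodes, parents before children. Splitting the first $k-1$ of them gives the $k$-clustering $\mathcal C^k$.

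A *majority* of a set $C$ is a subset with at least $|C|/2$ agents. We write $r(C)$ for the smallest diameter of a majority of $C$. A split of $C$ into two clusters is in the *$\beta$-core* if no majority of $C$ $\beta$-blocks it.

**Definition 1** (Anonymous, 2027)**.** *A hierarchical clustering is in the* local $\beta$-core *if the split of every internal node is in the $\beta$-core. It is in the* global $(\alpha,\delta)$-core *if, for every $k$, no coalition of at least $\delta n/k$ agents $\alpha$-blocks $\mathcal C^k$.*

The *local core* is the local 1-core.

## 3 Limitations of the Local Core

Anonymous (2027, Theorem 1) show that standard linkage methods can miss the global $(\alpha,\delta)$-core for $\delta$ linear in $n$. The same is true of every method whose output is in the local core.

**Theorem 2.** *For every $\alpha\ge1$ and every power of two $n\ge64$, there is a metric space with $n$ agents in which no hierarchical clustering is in both the local core and the global $(\alpha,n/64)$-core.*

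A weaker obstruction remains after the local core is relaxed.

**Theorem 3** (★)**.** *Let $\varepsilon>0$ and $1\le\alpha\le1/(10\varepsilon)$, and put $p=\big\lfloor\frac1{6\varepsilon}\ln\frac1{5\alpha\varepsilon}\big\rfloor\ge1$. For all sufficiently large $n$,*
$$\delta^*(\varepsilon,\alpha,n)\ge\frac18\left(\frac{\log_2\log_2 n}{3p}\right)^{p}.$$

Both proofs use the same gadget. The agents are the words in $\{0,1\}^h$, and some of them are *marked*. Fix $b>1$. For a word $v$, let $[v]$ be the set of agents with prefix $v$, and let $w_v=v1\cdots1$ be the last of them. Put $\Delta_v=b^{-3z(v)}$, where $z(v)$ is the number of zeros in $v$. For $x\in[v0]$ and $y\in[v1]$, define
$$\rho(x,y)=\rho(y,x)=\begin{cases}\Delta_v&\text{if }y=w_v,\\ \Delta_v/b&\text{if }y\ne w_v\text{ and }y\text{ is marked},\\ \Delta_v/b^2&\text{otherwise.}\end{cases}$$
These values force the split of $[v]$, even if marked agents on opposite sides are moved close together.

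**Lemma 1.** *Let $b>\beta\ge1$ and $|v|<h$, and let $d$ be a metric on $[v]$. Suppose that*

*(a) $d=\rho$ on all pairs containing $w_v$, and on all pairs $x\in[v0]$, $y\in[v1]$ that are not both marked;*

*(b) every pair with $d\ne\rho$ has distance at most $\Delta_v/b^3$;*

*(c) $w_v$ is unmarked, and if $[v1]$ contains a marked agent, then at most a quarter of $[v]$ is marked.*

*Then no split of $[v]$ other than $\{[v0],[v1]\}$ is in the $\beta$-core.*

*Proof.* Write $C=[v]$, $w=w_v$ and $\Delta=\Delta_v$. The longest common prefix of two agents of $C$ either has the form $v1^j$ or contains more zeros than $v$. Hence (a) and (b) imply that $w$ has distance $\Delta$ from all other agents, that all remaining distances are at most $\Delta/b$, and that $\operatorname{diam}([v0])\le\Delta/b^3$.

Consider another split, and let $T$ be its cluster not containing $w$. Every agent of $C\setminus(T\cup\{w\})$ has loss $\Delta$. If $|T|<|C|/2$, these agents form a $\beta$-blocking majority. So assume $|T|\ge|C|/2$. Since $T\neq[v0]$, it meets $[v1]$.

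If $T\cap[v1]$ contains an unmarked agent, then every agent of $[v0]$ has loss at least $\Delta/b^2$, and $[v0]$ $\beta$-blocks.

Otherwise, $T\cap[v1]$ consists of marked agents. Then $|C|\ge4$, and by (c) the set $S$ of unmarked agents other than $w$ has size at least $3|C|/4-1\ge|C|/2$. Agents of $S\cap[v0]$ have loss at least $\Delta/b$ in the split and at most $\Delta/b^2$ in $S$. Agents of $S\cap[v1]$ have loss $\Delta$ in the split and at most $\Delta/b$ in $S$. So $S$ $\beta$-blocks. □

*Proof of Theorem 2.* Let $n=2^h$. Choose $b>1$ so close to 1 that $\eta=1-b^{-3h}$ satisfies $\alpha\eta<1-\eta$. Mark the $n/4$ words ending in $00$. Let distinct marked agents have distance $\eta$, and let $d=\rho$ on all other pairs. All values of $\rho$ lie in $[1-\eta,1]$ and $\eta<1/2$, so $d$ is a metric.

Since $\eta<b^{-3h}\le\Delta_v/b^3$, Lemma 1 applies with $\beta=1$ to every $v$ with $|v|<h$. The nodes of any tree in the local core are therefore exactly the sets $[v]$.

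For $k=n/8$, at least $n/8$ marked agents are not singletons in $\mathcal C^k$. Each shares its cluster with its unmarked sibling, so its loss is at least $1-\eta>\alpha\eta$. These agents form an $\alpha$-blocking coalition of size at least $n/8=(n/64)\cdot n/k$. □

For fixed $\varepsilon$, we can no longer let $b$ tend to 1. The proof of Theorem 3 exploits that $\Delta_v$ stays constant along $v,v1,v11,\dots$, so that a group can be cut into $m$ pieces at a single scale. This affects only a $2^{-O(m)}$ fraction of the agents. However, the tree has $\log_2 n$ levels on which to repeat it, which allows $m$ of order $\log\log n$.

## 4 Stable Splits That Reduce the Diameter

For this section and the next, fix $0<\varepsilon\le1$ and put
$$\kappa=\frac{1+\varepsilon}{1+\varepsilon/2}\in\left[1+\frac\varepsilon3,\ \frac43\right].$$
A majority that $(1+\varepsilon)$-blocks a split of $C$ has diameter less than $\operatorname{diam}(C)/(1+\varepsilon)$. So if $r(C)\ge\operatorname{diam}(C)/(1+\varepsilon)$, every split of $C$ is in the $(1+\varepsilon)$-core. In the remaining case we have less choice, but we can guarantee progress.

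**Theorem 4.** *Let $\Delta=\operatorname{diam}(C)$ and suppose that $r=r(C)<\Delta/(1+\varepsilon)$. Let $C$ be partitioned into* atoms *of diameter at most $\varepsilon r/4$. Then there is a union of atoms $T$ such that $\{T,C\setminus T\}$ is in the $(1+\varepsilon)$-core,*
$$|T|\ge|C|/4,\qquad\text{and}\qquad\operatorname{diam}(T)\le\min\{\Delta/\kappa,\ 3r\}.$$

Like Anonymous (2027, Theorem 3), we round a stable fractional solution, distinguishing whether its total weight is 2. To obtain the size and diameter bounds, we admit only coalitions of reduced diameter, and we enlarge the set of covered agents by an averaging argument. The fractional solution comes from the following consequence of Scarf's lemma.

**Lemma 2** (Aharoni & Fleiner, 2003)**.** *Consider a finite hypergraph in which each vertex linearly orders the edges containing it. There are nonnegative edge weights such that the edges at each vertex have total weight at most 1, and every edge $F$ has a vertex at which $F$ and the edges preferred to $F$ have total weight exactly 1.*

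We call such a vertex a *witness* of $F$. Every edge of positive weight at a witness of $F$ is equal or preferred to $F$.

*Proof of Theorem 4.* The vertices of our hypergraph are the atoms. Its edges are the majorities of $C$ that are unions of atoms and have diameter at most $\Delta/\kappa$. An atom $X$ prefers edges $F\supseteq X$ with smaller $\ell_X(F)=\max_{x\in X}\mathrm{loss}_x(F)$, breaking ties arbitrarily.

For a majority $S$, let $\bar S$ be the union of the atoms meeting $S$. Since $r\le\operatorname{diam}(S)$, inequality (1) gives, for every atom $X$ and every $x\in X\cap S$,
$$\ell_X(\bar S)\le\mathrm{loss}_x(S)+\varepsilon r/2\le(1+\varepsilon)\,\mathrm{loss}_x(S).\tag{2}$$
Similarly, $\operatorname{diam}(\bar S)\le(1+\varepsilon/2)\operatorname{diam}(S)$. Hence $\bar S$ is an edge whenever $\operatorname{diam}(S)<\Delta/(1+\varepsilon)$. In particular, there is an edge $F^*$ of diameter at most $3r/2$.

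Take weights $\lambda$ from Lemma 2, and let $X^*$ be a witness of $F^*$. Write $\Lambda$ for the total weight, $c_X$ for the weight at atom $X$, and $\mu(S)=|S|/|C|$. Call $X$ *covered* if $c_X=1$. Witnesses are covered, so $\Lambda\ge1$. Moreover,
$$\Lambda/2\le\sum_F\lambda(F)\mu(F)=\sum_X\mu(X)c_X\le1.\tag{3}$$
Call two atoms, possibly equal, *linked* if some edge of positive weight contains both. We claim that there is a union of pairwise linked atoms $T\supseteq X^*$ with $\mu(T)\ge1/4$, such that each covered atom is linked to every atom on its side of $\{T,C\setminus T\}$.

*Case $\Lambda=2$.* By (3), all atoms are covered. Let $T$ be an edge of positive weight containing $X^*$. Two atoms outside $T$ each receive weight 1 from the other edges, whose total weight is less than 2. So they are linked, and the claim holds.

*Case $\Lambda<2$.* Let $Y$ be the union of the atoms with $c_X>\Lambda-1$. Each covered atom lies in $Y$. It is also linked to every atom in $Y$, because their two weights sum to more than $\Lambda$. By (3),
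$$(2-\Lambda)\,\mu(C\setminus Y)\le\sum_X\mu(X)(1-c_X)\le1-\Lambda/2,$$
so $\mu(C\setminus Y)\le1/2$. Consequently,
$$\sum_F\lambda(F)\mu(F\cap Y)=\sum_{X\subseteq Y}\mu(X)c_X\ge\frac\Lambda2-\frac{\Lambda-1}2=\frac12 .$$
Some edge $F$ of positive weight therefore has $\mu(F\cap Y)\ge1/4$. Let $T$ consist of $F\cap Y$ and all covered atoms. This proves the claim.

Since the atoms of $T$ are pairwise linked, $\operatorname{diam}(T)\le\Delta/\kappa$, and in particular $T\ne C$. If $X$ is a witness of an edge $F$, the claim shows that every $x\in X$ has loss at most $\ell_X(F)$ in the split. For $X^*$ and $F^*$, this and (1) give $\operatorname{diam}(T)\le3r$.

Finally, suppose that a majority $S$ $(1+\varepsilon)$-blocks the split. Then $\bar S$ is an edge, and its witness contains some $x\in S$. By (2), the loss of $x$ in the split is at most $(1+\varepsilon)\mathrm{loss}_x(S)$, a contradiction. □

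## 5 Hierarchical Clusterings in Both Cores

**Theorem 5.** *Let $\alpha\ge128$, and let $L$ be the smallest nonnegative integer with $\alpha\kappa^L\ge768/\varepsilon$. CellSplit returns a hierarchical clustering in both the local $(1+\varepsilon)$-core and the global $(\alpha,\delta)$-core, where*

1. *$\delta=O(1/\varepsilon)$ if $\alpha\ge768/\varepsilon$, and*
2. *$\delta=O((\log\log n)^{2L})$ otherwise, with a constant depending on $\varepsilon$ and $\alpha$.*

CellSplit first groups nearby agents into *cells* at every scale. It then builds the tree from the root, using only splits in the $(1+\varepsilon)$-core and keeping cells intact where it can. Last, it chooses the order of the splits. We assume $\operatorname{diam}(\mathcal N)>0$, as otherwise no coalition blocks.

**Cells.** We define nested partitions $\mathcal P_i$ of $\mathcal N$ for $i\in\mathbb Z$. A *location* is a maximal set of agents at distance zero. If $4^i$ is less than the smallest positive distance, then $\mathcal P_i$ consists of the locations. For larger $i$, repeat the following until all cells of $\mathcal P_{i-1}$ are used. Choose a set $Z$ of diameter at most $4^i$ that maximizes the total size of the unused cells meeting $Z$, and make their union a cell of $\mathcal P_i$.

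By induction, the cells of $\mathcal P_i$ have diameter at most $D_i=2\cdot4^i$, since $4^i+2D_{i-1}=D_i$. We regard cells of different levels as different, even if they are equal as sets. A cell $A\in\mathcal P_i$ is *crowded* if another cell of $\mathcal P_i$, of size at least $|A|$, has an agent within distance $4^i$ of an agent of $A$.

**Lemma 3** (★)**.** *Let $s>0$.*

*(a) Over all levels, at most $6n/s$ crowded cells have size at least $s$.*

*(b) Let $\operatorname{diam}(S)\le4^{i-1}$. Then all but at most $s$ agents of $S$ lie in cells $A_1,\dots,A_q\in\mathcal P_i$, where $q\geq 0$, such that $|A_j|>js$ for every $j$ and $A_j$ is crowded for every $j<q$.*

> **Algorithm 1: CellSplit**
>
> 1. Compute the partitions $\mathcal P_i$.
> 2. Starting from $\mathcal N$, split each set $C$ with $|C|\ge2$ as follows, where $\Delta=\operatorname{diam}(C)$ and $r=r(C)$.
>    - If $\Delta=0$, split $C$ arbitrarily.
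>    - If $r\ge\Delta/(1+\varepsilon)>0$, call $C$ *free*. Take the largest $i$ with $D_i<\Delta/2$. Distribute the sets $A\cap C$, for $A\in\mathcal P_i$, among two children of size at most $2|C|/3$.
>    - Otherwise, call $C$ *forced*. Take the largest $i$ with $D_i\le\varepsilon r/4$, and apply Theorem 4 with the nonempty sets $A\cap C$, for $A\in\mathcal P_i$, as atoms. If $r=0$, use the locations in place of $\mathcal P_i$. Call $T$ the *tight* child and $C\setminus T$ the *loose* child.
> 3. List the nodes of $\mathcal X_n,\mathcal X_{n/2},\mathcal X_{n/4},\dots$ from Lemma 6, and then the internal nodes of diameter zero. Skip repetitions and list ancestors first.

The split of a free node exists. Each set $A\cap C$ has diameter less than $\Delta/2\le r$, and thus fewer than $|C|/2$ agents. If one of them has at least $|C|/3$ agents, we make it a child. Otherwise we collect sets until their union first has at least $|C|/3$ agents.

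By Section 4, the tree is in the local $(1+\varepsilon)$-core. It remains to prove the global guarantee. From now on, *node* means a node of positive diameter, and paths run downward. Although single splits may be very unbalanced, there are few large nodes. Put
$$g=2+\lfloor\log_\kappa3\rfloor=O(1/\varepsilon),\qquad H=g\,(1+\lfloor\log_{4/3}n\rfloor).$$

**Lemma 4.** *For every $s>0$, a path contains at most $g$ nodes with size in $[s,4s/3)$. Consequently, a path has at most $H$ nodes, and the tree has at most $4gn/s$ nodes of size at least $s$.*

*Proof.* Let $C_0,\dots,C_t$, with $t\ge1$, be consecutive nodes with sizes in this range. Each of $C_1,\dots,C_t$ holds more than three quarters of its parent, so it is a tight child. Also, $C_t$ is a majority of $C_0$. Theorem 4 gives
$$0<\kappa^{t-1}\operatorname{diam}(C_t)\le\operatorname{diam}(C_1)\le3r(C_0)\le3\operatorname{diam}(C_t).$$
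Hence $t+1\le g$, and the bound $H$ follows. The nodes with size in $[s,4s/3)$ form at most $n/s$ paths, so there are at most $gn/s$ of them. Summing over the ranges that start at $s(4/3)^j$, for $j\ge0$, gives $4gn/s$. □

Next we bound how far a cell is scattered. Put $\gamma=\alpha/64\ge2$, so that $\gamma\kappa^L\ge12/\varepsilon$. A node is *$i$-wide* if its diameter exceeds $\gamma D_i$. It is *$i$-critical* if it is forced and its tight child $T$ satisfies
$$\gamma D_i<\operatorname{diam}(T)<12D_i/\varepsilon.$$
Set $Q=(H+1)^L$ and $M=QH$. Let $J$ be the smallest positive integer with $(4/3)^J\ge LH^2QM^2$, and set $P=(J+1)^L$.

A node is *unlucky* if, for some $i$, the path from the root to it takes the loose child at $J$ nodes that are consecutive among the $i$-critical nodes of that path. All other nodes are *lucky*. In case 1 of Theorem 5 we have $L=0$, so no node is critical, all nodes are lucky, and $P=Q=1$.

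**Lemma 5.** *(a) Let $A\in\mathcal P_i$. A family of pairwise disjoint $i$-wide nodes meeting $A$ has at most $Q$ members, of which at most $P$ are lucky.*

*(b) At most $n/(HQM^2)$ agents lie in unlucky nodes.*

*Proof.* (a) Let $C$ be the lowest common ancestor of two members. Both children of $C$ are $i$-wide and meet $A$. A free node of diameter greater than $2D_i$ does not separate agents of $A$, so $C$ is forced. Since it separates agents of $A$, we have $D_i>\varepsilon r(C)/4$. Its tight child thus has diameter at most $3r(C)<12D_i/\varepsilon$, and $C$ is $i$-critical.

For each member, number its $i$-critical proper ancestors $1,2,\dots$ from the root, and record the numbers at which its path takes the tight child. Different members have different records, since their paths part at an $i$-critical node.

After the first recorded step, the diameter is less than $12D_i/\varepsilon\le\kappa^L\gamma D_i$. Each further recorded step divides it by at least $\kappa$. Since members are $i$-wide, a record has at most $L$ entries, so there are at most $(H+1)^L$ records. For a lucky member, the first entry and all differences between consecutive entries are at most $J$. This leaves at most $(J+1)^L$ records.

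(b) A node is $i$-critical for at most $L$ values of $i$, because $12/(\varepsilon\gamma)\le4^L$. Fix an $i$-critical node $C$. Let $U_j$ be the set of agents of $C$ whose path from $C$ has at least $j$ nodes that are $i$-critical and takes the loose child at the first $j$ of them. The next $i$-critical nodes on these paths are disjoint subsets of $U_j$, and a loose child holds at most three quarters of its parent. Thus $|U_J|\le(3/4)^J|C|$.

Every unlucky node lies in one of these sets $U_J$, and the sizes of all nodes sum to at most $Hn$. So at most $LHn(3/4)^J\le n/(HQM^2)$ agents lie in unlucky nodes. □

Splitting the large nodes may leave a few agents of each cell in wide clusters, and such agents from many cells could block together. We therefore split further around crowded cells.

**Lemma 6.** *For every $s>0$, there is a set $\mathcal X_s$ of at most $131gPn/s$ nodes, closed under taking ancestors, with the following property. Once all nodes of $\mathcal X_s$ are split, every $\alpha$-blocking coalition has fewer than $7Ps$ agents.*

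*Proof.* Let $\mathcal X_s$ be the union of four classes, each closed under taking ancestors:

1. all nodes of size at least $s$;
2. for each $i$ and each crowded $A\in\mathcal P_i$ with $|A|>s$, the lucky $i$-wide nodes that meet $A$ and have size at least $s^3/|A|^2$;
3. for each $i$ and each crowded $A\in\mathcal P_i$ with $|A|>Ms$, all $i$-wide nodes that meet $A$;
4. the unlucky nodes of size at least $s/(QM^2)$, together with their ancestors.

*Size.* Class 1 has at most $4gn/s$ nodes by Lemma 4. For the other classes, note that the inclusion-minimal members of any set of nodes are pairwise disjoint, and that the paths from the root to them cover the set.

For $j\ge1$, at most $12n/(2^js)$ crowded cells satisfy $2^{j-1}s<|A|\le2^js$, by Lemma 3(a). The class 2 nodes of such a cell lie on at most $P$ paths, by Lemma 5(a). Those outside class 1 have size in $[s/4^j,s)$. Since $(4/3)^5>4$, each path contains at most $5jg$ of them. Class 2 therefore adds at most $60gP(n/s)\sum_{j\ge1}j2^{-j}=120gPn/s$ nodes.

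Class 3 has at most $\frac{6n}{Ms}\cdot QH=6n/s$ nodes. By Lemma 5(b), class 4 lies on at most $n/(Hs)$ paths, so it has at most $n/s$ nodes. The total is at most $131gPn/s$.

*Blocking coalitions.* Suppose that $S$ $\alpha$-blocks a clustering in which all nodes of $\mathcal X_s$ are split. If $\operatorname{diam}(S)>0$, choose $i$ with $4^{i-2}<\operatorname{diam}(S)\le4^{i-1}$. By (1), every member of $S$ has current loss greater than
$$\alpha\operatorname{diam}(S)/2>32\gamma\cdot4^{i-2}=\gamma D_i.$$
If $\operatorname{diam}(S)=0$, choose $i$ with $\gamma D_i$ below the smallest positive distance. In both cases, all members of $S$ lie in $i$-wide clusters, and none of these clusters belongs to $\mathcal X_s$.

Take $A_1,\dots,A_q$ from Lemma 3(b). By Lemma 5(a) and class 4, the unlucky $i$-wide clusters meeting any one $A_j$ contain at most $s/M^2$ agents in total. Each of the at most $P$ lucky ones has fewer than $s$ agents, by class 1. Hence $|S\cap A_q|\le2Ps$.

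For $j<q$, the cell $A_j$ is crowded. If $|A_j|>Ms$, then $S\cap A_j=\emptyset$ by class 3. Otherwise class 2 gives
$$|S\cap A_j|\le\frac{Ps^3}{|A_j|^2}+\frac s{M^2}\le\frac{2Ps^3}{|A_j|^2}\le\frac{2Ps}{j^2}.$$
Altogether, $|S|\le s+2Ps+2Ps\sum_{j\ge1}j^{-2}<7Ps$. □

*Proof of Theorem 5.* Step 3 of the algorithm lists every internal node, since $\mathcal X_s$ contains all nodes of positive diameter once $s\le1$. Put $K=131gP$ and $\delta=28KP$.

If $k<2K$, then $\delta n/k>n$ and there is nothing to show. Otherwise, choose $j\ge0$ with $K2^{j+1}\le k<K2^{j+2}$. The sets $\mathcal X_n,\dots,\mathcal X_{n/2^j}$ together have at most $K(2^{j+1}-1)\le k-1$ nodes, so all of them are split in $\mathcal C^k$. By Lemma 6, every $\alpha$-blocking coalition has fewer than $7Pn/2^j<\delta n/k$ agents.

The hierarchy is thus in the global $(\alpha,\delta)$-core with $\delta=3668\,g\,(J+1)^{2L}$. For $L=0$, this is $O(1/\varepsilon)$. For fixed $\varepsilon$ and $\alpha$, we have $J=O(\log H)=O(\log\log n)$. □

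*Proof of Theorem 1.* The lower bound in part 1 follows from Theorem 2. The upper bound holds because the local core is nonempty (Anonymous, 2027, Corollary 4) and the global condition is vacuous for $\delta>n$. Part 2 is Theorem 5(1). Part 3 follows from Theorems 3 and 5(2), since both $p$ and $L$ are $\Theta(\frac1\varepsilon\log\frac1{\alpha\varepsilon})$ when $\alpha\varepsilon\le1/10$. □

## 6 Conclusion

One hierarchy can be both locally and globally proportional, provided that the local condition is relaxed. A local factor of $1+\varepsilon$ requires a global factor of order $1/\varepsilon$, unless the coalition threshold grows like a power of $\log\log n$.

Three questions remain. First, our constants are much larger than those of the global $(16,2)$-core, and the exact position of the threshold between $1/(10\varepsilon)$ and $768/\varepsilon$ is unknown. Second, above the threshold we have not shown that $\delta$ must depend on $\varepsilon$. Third, CellSplit uses Scarf's lemma and optimizes over sets of bounded diameter, and we have not determined whether its guarantees can be obtained in polynomial time.

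## References

Ron Aharoni and Tamás Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B*, 87(1):72–80, 2003.

Anonymous. Proportional hierarchical clustering. Submission to ICLR, 2027.

Anna Arutyunova and Heiko Röglin. The price of hierarchical clustering, 2022. arXiv:2205.01417.

Robert Bredereck, Eva Deltl, Leon Kellerhals, and Jannik Peters. The core in max-loss non-centroid clustering can be empty, 2025. arXiv:2511.19107.

Ioannis Caragiannis, Evi Micha, and Nisarg Shah. Proportional fairness in non-centroid clustering. In *NeurIPS*, pp. 19139–19166, 2024.

Xingyu Chen, Brandon Fain, Liang Lyu, and Kamesh Munagala. Proportionally fair clustering. In *ICML*, pp. 1032–1041, 2019.

Benjamin Cookson, Nisarg Shah, and Ziqi Yu. Unifying proportional fairness in centroid and non-centroid clustering. In *NeurIPS*, pp. 35349–35386, 2025.

Benjamin Cookson, Eva Deltl, and Yeeseok Oh. Optimally selecting representative agents from a metric space, 2026. arXiv:2608.29097.

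Sanjoy Dasgupta and Philip M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.

Guolong Lin, Chandrashekhar Nagarajan, Rajmohan Rajaraman, and David P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8):3633–3669, 2010.

Herbert E. Scarf. The core of an N person game. *Econometrica*, 35(1):50–69, 1967.

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 3

Put $\beta=1+\varepsilon\le1.1$. Then $\beta^6<2$ and $\alpha(1-\beta^{-5})\beta^{6p}<5\alpha\varepsilon e^{6\varepsilon p}\le1$. We can therefore fix $b>\beta$ such that
$$b^6<2\qquad\text{and}\qquad\alpha\eta<b^{-6p},\qquad\text{where }\eta=1-b^{-5}.$$
Note that $\eta<1/2<b^{-6}$. Let $m\ge2$ be an integer.

*The instances.* For $0\le j\le p$ and $h>j(m+1)$, we define a space $I(h,j)$ of diameter at most 1 on $\{0,1\}^h$, by induction on $h$. In $I(h,0)$, distinct agents have distance 1.

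For $j\ge1$, call the sets $[1^a01^c0]$ with $a,c\ge0$ and $a+c+2\le h$ *blocks*. They partition the words with at least two zeros. Mark the $m$ blocks with $a+c=m-1$, together with their agents. These marks refer only to the present step of the induction. Identify a block of size $2^{h'}$ with $\{0,1\}^{h'}$ by deleting its prefix. The distances are as follows.

- A marked block carries the metric $d'$ of $I(h-m-1,j-1)$, scaled by $b^{-6}$.
- An unmarked block with $h'>p(m+1)$ carries $I(h',p)$, scaled by $b^{-6}$. In the remaining unmarked blocks, distinct agents have distance $b^{-6}$.
- Agents of different marked blocks, with suffixes $x'$ and $y'$, have distance $\max\{\eta,\ b^{-6}d'(x',y')\}$.
- Every other pair $x,y$ has distance $\rho(x,y)$.

In the last case, the common prefix of $x$ and $y$ has at most one zero, so $\rho(x,y)\in[1-\eta,1]$.

*These spaces are metric.* Divide the agents into *parts*: the set of all marked agents, each unmarked block, and each single word with at most one zero. Every part is a metric space of diameter at most $b^{-6}$. For the marked part, this holds because a maximum of two pseudometrics is a pseudometric.

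Distances between parts lie in $[1-\eta,1]\subseteq[1/2,1]$. So it only remains to check $|d(x_1,y)-d(x_2,y)|\le d(x_1,x_2)$ when $x_1,x_2$ lie in one part and $y$ lies outside it. If $x_1$ and $x_2$ share a block, the left side is zero by the definition of $\rho$. Otherwise it is at most $\eta\le d(x_1,x_2)$.

*Blocks are nodes.* Let $j\ge1$, and let $v$ have at most one zero and length less than $h$. We check the hypotheses of Lemma 1. The agent $w_v$ lies in no block, and no block meets both $[v0]$ and $[v1]$. This gives (a) and shows that $w_v$ is unmarked. Distances not given by $\rho$ are at most $b^{-6}\le\Delta_v/b^3$, which gives (b).

If $[v1]$ contains a marked agent, then $t=m-|v|\ge1$. In that case $[v]$ contains at most $t$ marked blocks, each a $2^{-(t+1)}$ fraction of it. Since $t2^{-(t+1)}\le1/4$, condition (c) holds.

Hence every block is a node of every tree in the local $\beta$-core. The local condition passes to subtrees and is invariant under scaling, so the same holds for the blocks at all depths of the recursion.

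*Teams.* Call a block *terminal* if it is marked and carries a copy of some $I(h',0)$. Descending $j$ times into marked blocks of $I(h,j)$ leads to $m^j$ terminal blocks of equal size. Each has at least two agents, at pairwise distance $b^{-6j}$. A *team* of $I(h,j)$ consists of $m^j$ agents with the same suffix, one from each of these blocks. By induction on $j$, a team has diameter at most $\max\{\eta,b^{-6}\eta\}=\eta$.

Put $W=p(m+1)+2$ and $h=W(2^W+1)$. Our instance is $I(h,p)$, with $n'=2^h$ agents. Consider its teams, together with the teams of all copies of spaces $I(h',p)$ occurring in its recursion. Each terminal block descends from exactly one such space through $p$ marked steps. So these teams partition the union of the terminal blocks, and each has $m^p$ agents.

We claim that more than half of the agents lie in teams. Reveal a uniformly random word in $2^W$ rounds of $W$ bits. At least $W>p(m+1)$ bits stay unrevealed, so each unmarked block entered during these rounds carries a copy of some $I(h',p)$.

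Suppose that no terminal block has been entered at the start of a round. The bits revealed within the innermost copy entered so far contain at most one zero. One or two further zeros therefore lead into a block, which carries some $I(h',j)$ with $j\le p$. Then $j$ repetitions of $1^{m-1}00$ lead into a terminal block. This takes at most $W$ bits, so it happens with conditional probability at least $2^{-W}$. The probability of entering no terminal block is thus at most $(1-2^{-W})^{2^W}<1/2$, as claimed.

*A blocking coalition.* Take a hierarchical clustering in the local $\beta$-core, and let $k=n'/4$. At most $n'/4$ agents are singletons in $\mathcal C^k$. Hence in some team, the set $S$ of agents that are not singletons has size at least $m^p/2$.

Let $\sigma$ be the scaling factor of the space $I(h',p)$ to which this team belongs. For $x\in S$, both its cluster and its terminal block are nodes of the tree with at least two agents, so one contains the other. Therefore
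$$\mathrm{loss}_x(\mathcal C^k)\ge\sigma b^{-6p}>\alpha\sigma\eta\ge\alpha\,\mathrm{loss}_x(S).$$
So $S$ $\alpha$-blocks $\mathcal C^k$, and $|S|\ge(m^p/8)\cdot n'/k$.

Finally, $\log_2\log_2n'\le2W=2p(m+1)+4$. For sufficiently large $n$, the choice $m=\lceil(\log_2\log_2n)/(3p)\rceil$ gives $n'\le n$, and hence $\delta^*(\varepsilon,\alpha,n)\ge m^p/8$. □

## B Missing Proofs from Section 5

### B.1 Proof of Lemma 3

The *parent* of a cell of $\mathcal P_{i-1}$ is the cell of $\mathcal P_i$ containing it. The construction has the following property.

(∗) *If distinct cells $B_1,\dots,B_t\in\mathcal P_{i-1}$ all meet a set of diameter at most $4^i$, then the parent of one of them has size at least $|B_1|+\dots+|B_t|$.*

Indeed, when the first of these cells was used, that set was an available choice for $Z$. If $4^i$ is less than the smallest positive distance, then $t=1$ and the statement is trivial.

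(a) Call a cell *large* if it has size at least $s$. Call a large cell $A$ *active* if its parent has size at least $|A|+s$.

We first count the active cells. Starting from a level that consists of the locations, the large cells form a tree with at most $n/s$ leaves. So at most $2n/s$ large cells have a large sibling. If an active cell has no large sibling, then its parent contains at least $s$ agents whose cell is large for the first time. This happens at most once per agent, so there are at most $n/s$ such cells. In total, at most $3n/s$ cells are active.

By (∗), among any two large cells of $\mathcal P_i$ within distance $4^{i+1}$, at least one is active. A large, crowded, inactive cell of $\mathcal P_i$ is therefore within distance $4^i$ of an active cell of $\mathcal P_i$, and we charge it to that cell. Two inactive cells charged to the same cell would be within distance $4^i+D_i+4^i=4^{i+1}$, which is impossible. Hence at most $6n/s$ large cells are crowded.

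(b) Let $S'$ be the set of agents of $S$ whose cell in $\mathcal P_{i-1}$ has size greater than $s$. The cells of $\mathcal P_{i-2}$ meeting $S\setminus S'$ all have parents of size at most $s$. So (∗) gives $|S\setminus S'|\le s$.

Let $A_1,\dots,A_q$ be the cells of $\mathcal P_i$ meeting $S'$, in nondecreasing order of size. Each $A_j$ contains a cell $B_j\in\mathcal P_{i-1}$ that meets $S'$, and thus $|B_j|>s$. Applying (∗) to $B_1,\dots,B_j$ yields $|A_j|>js$. For $j<q$, the cell $A_q$ is at least as large as $A_j$, and both meet $S$. Hence $A_j$ is crowded. □
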